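# Error Feedback Costs Muon a Factor of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Parshakova et al. showed that Muon can fail on convex Lipschitz functions, and that error feedback repairs it. On $m\times n$ matrices, their guarantee for the repaired method, EF-Muon, needs $r=\min\{m,n\}$ times as many iterations as SGD. We ask whether a finer analysis or better tuning can remove this factor.

Neither can. For every momentum parameter, every nonincreasing stepsize schedule and every long enough horizon $T$, we construct an instance on which EF-Muon has error $\Omega(\sqrt{r/T})$. This determines the worst-case rate of tuned EF-Muon, and that of EF-signSGD. A second construction needs no noise and loses only logarithmic factors. We also show that the scale of the step is responsible: scaling the polar factor by half the operator norm improves $\sqrt r$ to $r^{1/4}$, although the resulting map is not a compressor.

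## 1 Introduction

Muon [J+24] moves a weight matrix along the polar factor of its momentum. Parshakova, Khaled, Crawshaw, Garrigos and Gower [PKC+26] proved that it need not converge on convex Lipschitz functions. They then observed that the polar factor, scaled by the mean singular value, is a compressor with parameter $\delta=1/r$. Error feedback [SFD+14, KRSJ19] therefore gives a convergent method, EF-Muon, with tuned rate $O(\sqrt{r/T})$.

In a modern network $r$ is in the thousands, so it matters whether this factor belongs to the method or to its proof. There are reasons to suspect the proof. It uses nothing about the polar factor except $\delta$, and the rank-one matrices on which $\delta=1/r$ is attained are harmless by themselves (Section 2.2). Known lower bounds in terms of $\delta$ let an adversary choose the compressor [IAF25, BTD25], so they do not settle the question. Appendix A reviews this work.

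We show that the factor belongs to the method. The error memory acts as a second momentum. Its inertia depends on the small singular values of the memory, which a tiny perturbation can switch on. Switching at the right moments drives an oscillation $r$ times larger than the stepsize, much as a child drives a swing. While it oscillates, the method rarely sees the direction of the minimizer.

### 1.1 Contributions

**The exact rate of EF-Muon.** Counterexample 3.2 gives the lower bound $\Omega(\sqrt{r/T})$ under the assumptions of [PKC+26], for all momentum parameters and all nonincreasing schedules.

**The exact rate in Muon's own geometry.** When distances are measured in the operator norm, the rate is $\Theta(r/\sqrt T)$, against $O(\sqrt{r/T})$ for SGD (Corollary 3.3).

**A counterexample without noise.** Counterexample 3.4 uses exact subgradients and applies to short horizons.

**A better scale for the polar factor.** Changing one scalar in EF-Muon gives the rate $O(r^{1/4}/\sqrt T)$, and recovers the guarantee of SGD in the operator-norm geometry (Theorem 4.2).

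## 2 Error feedback with spectral steps

### 2.1 EF-Muon and its guarantee

Let $m,n\ge2$ and $r=\min\{m,n\}$. For a reduced SVD $P=U\Sigma V^\top$, write $\operatorname{polar}(P)=UV^\top$. Starting from $E_0=M_{-1}=0$, EF-Muon iterates
$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)G_t, & P_t&=E_t+\lambda_tM_t,\\
W_{t+1}&=W_t-\mathcal C(P_t), & E_{t+1}&=P_t-\mathcal C(P_t),
\end{aligned}\tag{1}
$$
where $\mathcal C(P)=\frac1r\|P\|_{\rm nuc}\operatorname{polar}(P)$. This map satisfies $\|P-\mathcal C(P)\|_F^2\le(1-\frac1r)\|P\|_F^2$ [PKC+26, Proposition 4.1]. We write $B=1/(1-\beta)$ and $\bar W_T=\frac1{T+1}\sum_{t\le T}W_t$.

A *$(\sigma,D)$-instance* consists of a convex $f$ with a minimizer satisfying $\|W_0-W^\star\|_F\le D$, and an oracle satisfying
$$
\mathbb E_t[G_t]\in\partial f(W_t),\qquad \mathbb E_t\|G_t\|_F^2\le\sigma^2 ,
$$
where $\mathbb E_t$ conditions on the past. On such instances, [PKC+26, Theorem C.4] with the best constant stepsize gives
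$$
\mathbb E f(\bar W_T)-f^\star\le\sigma D\sqrt{\frac{4r+2B}{T+1}}.\tag{2}
$$

### 2.2 The memory as a second momentum

Suppose all subgradients are supported on one row. Then $\mathcal C(P_t)=P_t/r$ and $E_t=(r-1)(W_{t-1}-W_t)$, so the memory is a multiple of the velocity. The factor $r$ in (2) comes from bounding $\langle\mathbb E_tG_t,E_t\rangle$. Here convexity bounds this term by $(r-1)(f(W_{t-1})-f(W_t))$, which telescopes and contributes only $O(r/T)$. A lower bound therefore needs a mechanism that keeps feeding energy into the memory.

## 3 Counterexamples for EF-Muon on nonsmooth convex problems

Our main counterexample is a maximum of three affine functions. The proofs are in Appendix B.

**Definition 3.1.** Let $\epsilon>0$, and let $X,Y\in\mathbb R^{m\times n}$ satisfy $\langle X,Y\rangle=0$, $\|X\|_F=1$ and $\|Y\|_F=D$. With $x=\langle W,X\rangle$ and $y=\langle W,Y\rangle/D^2$, set
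$$
f(W)=\max\{|x|,\ \epsilon(1+y)\}.
$$
The *well* is the set where $|x|\le\epsilon(1+y)$.

We start at $W_0=0$. The minimum is $0$ and is attained at $-Y$. Subgradients have a component along $Y$ only in the well.

**Counterexample 3.2 (The rank factor is necessary).** There is a universal $c>0$ with the following property. Let $\sigma,D>0$, $\beta\in[0,1)$ and $T\ge r^3B^4$. Let $\lambda_0\ge\dots\ge\lambda_T>0$ be chosen offline. Then there is a $(\sigma,D)$-instance on which EF-Muon satisfies
$$
\mathbb E f(\hat W)-f^\star\ \ge\ c\,\sigma D\sqrt{\frac rT}\qquad\text{for both }\hat W=\bar W_T\text{ and }\hat W=W_T.\tag{3}
$$

- If $\lambda_{\lceil T/r\rceil}\le cD/(\sigma\sqrt r)$, then (3) holds even for the best point in the convex hull of $W_0,\dots,W_T$.
- If $\beta=0$ or $B\le cr$, then the instance is diagonal, $f$ is $\sigma$-Lipschitz for the operator norm, and $\|W_0-W^\star\|_{\rm op}\le D/\sqrt{r-1}$.

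To see the mechanism, let $X=\operatorname{Diag}(1,0,\dots,0)$ and $Y=\operatorname{Diag}(0,1,\dots,1)$, and write $P_t=pX+p'Y$. When $p'=0$, the coordinate $x$ moves at speed $|p|/r$. Any nonzero $p'$, however small, makes the other $r-1$ entries overshoot and change sign at every step. This chatter roughly doubles the nuclear norm, and with it the speed of $x$.

We switch the chatter on while $x$ climbs and off while it descends. Each descent then lasts longer than the preceding climb, and so collects more gradient than the climb used up. This sustains an oscillation of amplitude of order $r\lambda_t$. Stepsizes much larger than $\epsilon/r$ are mostly spent outside the well, and smaller ones make little progress. When $B\gtrsim r$ no switching is needed, because the lag between the two momenta drives the oscillation.

**Corollary 3.3.** Let $T\ge r^3B^4$. Consider the worst-case error of $\bar W_T$ under the best nonincreasing schedule.

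1. For EF-Muon with $B\le r$, it is $\Theta(\sigma D\sqrt{r/T})$. No larger momentum does better.
2. For EF-signSGD [KRSJ19] on $\mathbb R^r$, with $\operatorname{sign}(0)=0$, it is $\Theta(\sigma D\sqrt{r/T})$.
3. Let $B\le cr$. Over instances where $f$ is $\sigma$-Lipschitz for the operator norm and $\|W_0-W^\star\|_{\rm op}\le R$, it is $\Theta(\sigma R\,r/\sqrt T)$ for EF-Muon.

Each part combines (2) with (3). For the second, EF-Muon with $\beta=0$ is EF-signSGD on diagonal matrices. For the third, use $D=\sqrt r\,R$ in (2) and $D=\sqrt{r-1}\,R$ in (3).

Our second counterexample shows that neither noise nor a long horizon is essential. It feeds the memory in a different way, by passing mass up a chain of $O(\log r)$ singular values that evolve on dyadic time scales.

**Counterexample 3.4 (Exact subgradients and short horizons).** Let $r\ge12$, $T+1\le mn/256$, $\beta=0$ and $\lambda_t\equiv\lambda>0$. For all $\sigma,D>0$ there is a $(\sigma,D)$-instance with exact subgradients such that every $\hat W\in\operatorname{span}\{W_0,\dots,W_T\}$ satisfies
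$$
f(\hat W)-f^\star\ \ge\ c\,\sigma D\sqrt{\frac{r}{(T+r\log^2r)\log^3r}},
$$
where $c>0$ is universal.

## 4 Rescaling the polar factor

For full-rank $P$, the mean singular value is the scale that minimizes the Frobenius error of one step. It turns out to be better to control the error in the operator norm.

**Proposition 4.1.** The map $\mathcal C_{\rm op}(P)=\frac12\|P\|_{\rm op}\operatorname{polar}(P)$ satisfies $\|P-\mathcal C_{\rm op}(P)\|_{\rm op}\le\frac12\|P\|_{\rm op}$.

For $r>4$ this map is not a compressor in the sense of [PKC+26]. At $P=\operatorname{Diag}(1,\eta,\dots,\eta)$, its Frobenius error tends to $\sqrt r/2$ as $\eta\downarrow0$.

**Theorem 4.2.** Run (1) with $\mathcal C_{\rm op}$ on a $(\sigma,D)$-instance, and suppose $\|\mathbb E_tG_t\|_{\rm nuc}\le L$. With the constant stepsize $\lambda=D/\sqrt{2\sigma(L+B\sigma)(T+1)}$,
$$
\mathbb E f(\bar W_T)-f^\star\le D\sqrt{\frac{2\sigma(L+B\sigma)}{T+1}}.
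$$

One may always take $L=\sqrt r\,\sigma$. In the class of Corollary 3.3(3) one may take $L=\sigma$. For fixed $\beta$, large $r$ and long horizons, the tuned errors compare as follows.

| Method | Frobenius class, in units of $\sigma D/\sqrt T$ | Operator-norm class, in units of $\sigma R/\sqrt T$ |
|---|---|---|
| SGD | $O(1)$ | $O(r^{1/2})$ |
| EF-Muon | $\Theta(r^{1/2})$ | $\Theta(r)$ |
| Error feedback with $\mathcal C_{\rm op}$ | $O(r^{1/4})$ | $O(r^{1/2})$ |

## 5 Conclusions and future directions

The rank dependence in the guarantee of [PKC+26] cannot be improved for EF-Muon, but it can be improved polynomially by rescaling the step. The Frobenius compression parameter thus predicts the rate of EF-Muon correctly while pointing to a suboptimal scale. We do not know whether $r^{1/4}$ is optimal among scalings of the polar factor, or whether $\mathcal C_{\rm op}$ helps in training.

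## 6 Limitations

The noise in Counterexample 3.2 depends on the past and is controlled only in second moment. The assumptions of [PKC+26] allow this, but i.i.d. sampling is a narrower model. Counterexample 3.4 has no noise, at the price of logarithms, $\beta=0$ and a constant stepsize. Both use the exact polar factor of rank-deficient matrices, so neither covers Newton–Schulz approximations. We do not treat adaptive or non-monotone schedules, and we do not claim that the term $B$ in (2) is sharp.

# Supplementary Material

## A Prior work

**Muon without smoothness.** Lai, Lin and Zhang [LLZ26] extend the almost-everywhere counterexample of [PKC+26] to every fixed $\beta$, and prove asymptotic convergence for suitable $\beta_t\to1$. They also give a different method with complexity $O(r/\varepsilon^2)$ in the operator-norm geometry, and show that this dimension dependence is optimal. Corollary 3.3(3) corresponds to $r^2/\varepsilon^2$ iterations.

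**Lower bounds for error feedback.** The closest result is the $\Omega(1/\sqrt{\delta T})$ bound of [IAF25] for distributed nonsmooth problems, in which the compressors are part of the hard instance. The tight rates of [BTD25] concern smooth problems and also take the worst case over compressors. In [SK26], a different error feedback scheme, applied to the sign of Muon's output, is shown to diverge. We know of no earlier matching lower bound for the specific compressors of EF-Muon or EF-signSGD.

**Borrowed ideas.** The diagonal reduction and the auxiliary sequence in Appendix C follow [PKC+26, KRSJ19]. Hiding a small gradient behind a rare event is standard in stochastic lower bounds [NY83, ACD+23]. Fitting a convex function to a prescribed trajectory is used in, for example, [GTD23]. The vector version of $\mathcal C_{\rm op}$ is the norm-sign compressor [YZY+23], and compressors that contract in non-Euclidean norms appear in [GGTR26].

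## B Proofs in Section 3

Since $\mathcal C$ is positively homogeneous, replacing $f(W)$ by $af(W/b)$, $G_t$ by $(a/b)G_t$ and $\lambda_t$ by $(b^2/a)\lambda_t$ multiplies the iterates by $b$. We may therefore work with any convenient values of $\sigma$ and $D$.

Sections B.1–B.4 prove Counterexample 3.2. We fix a small absolute constant $\kappa$, and then a large $r_0$ depending on $\kappa$. Constants in $O(\cdot)$ do not depend on $\kappa$, while $C$ may depend on $\kappa$ and change between lines.

### B.1 A reduction to the time spent in the well

Take $f$ from Definition 3.1, with
$$
\epsilon=c_0D\sqrt{r/T},\qquad t_0=\lceil T/r\rceil .
$$
The small constant $c_0$ is chosen last, and $C$ does not depend on it. We will have $1\le D\le\sqrt r$, so
$$
\epsilon\le c_0\,r^{-1/2}B^{-2}.\tag{4}
$$
Our choices of $X,Y$ span a plane invariant under $\mathcal C$. In this basis, the coordinates of $W_t,G_t,M_t,E_t,P_t$ are $(x_t,y_t)$, $(g_t,g_t')$, $(\mu_t,\mu_t')$, $(e_t,e_t')$, $(p_t,p_t')$.

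A step in the well is *hidden* if $t<t_0$ or $\lambda_t>\epsilon$, and *revealed* otherwise. The *default answer* $(g_t,g'_t)$ is $(\operatorname{sign}x_t,0)$ outside the well, $(0,\epsilon/D^2)$ at a revealed step, and $(0,0)$ at a hidden step. The first two are subgradients of $f$. A hidden step costs $\epsilon$ and a revealed step costs $\lambda_t$. Let $Z$ be the total cost of steps $0,\dots,T$.

Fix $\nu>0$ with $\nu\le\epsilon/D^2$ and $\nu(T+1)(\lambda_0+D^2)\le1/100$. A *policy* is a randomized rule for choosing $G_t$ from the past such that:

- **(P1)** $\mathbb E_tG_t$ is the default answer, except that outside the well $\mathbb E_tg'_t$ may equal $\nu$;
- **(P2)** $\mathbb E_t\|G_t\|_F^2\le30$;
- **(P3)** $\mu_t'\ge0$ and $e_t'\ge-1/4$ for all $t$.

**Lemma B.1.** Suppose a policy has $\mathbb EZ\le C\epsilon T/r$, and $c_0$ is small enough. Then there is an unbiased oracle with $\sigma=8$ under which, with probability at least $1/2$, we have $f\ge\epsilon/2$ on the convex hull of $W_0,\dots,W_T$.

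*Proof.* We have $\epsilon\,\mathbb EZ/D^2\le Cc_0^2\le1/100$. First run the policy. Since $W_t-E_t=-\sum_{j<t}\lambda_jM_j$, (P3) gives $y_t\ge-\frac14-\Sigma$, where $\Sigma=\sum_{j\le T}\lambda_j\mu'_j\ge0$. The stepsizes are nonincreasing and $\mathbb Eg_j'\ge0$, so
$$
\mathbb E\Sigma\le\sum_{j\le T}\lambda_j\mathbb Eg_j'\le\epsilon\,\mathbb EZ/D^2+(T+1)\lambda_0\nu\le\tfrac1{50}.
$$
By Markov's inequality, all $y_t\ge-1/2$ with probability at least $0.92$. On that event $f\ge\epsilon/2$ on the convex hull.

It remains to remove the bias. The mean $\mathbb E_tG_t$ equals a subgradient plus a matrix $A_t$, whose norm is $\epsilon/D$ at hidden steps and at most $\nu D$ elsewhere. Let the oracle follow the policy but, independently with probability $\|A_t\|_F^2$, subtract $A_t/\|A_t\|_F^2$ from its answer. After the first such correction it returns exact subgradients. This oracle is unbiased and has second moment at most $2\cdot30+2\le64$. It departs from the policy with probability at most $\mathbb E\sum_t\|A_t\|_F^2\le1/50$. ∎

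Our policies give the default answer $0$ before time $t_0$, at cost $\epsilon t_0$. Afterwards a step in the well costs $\min\{\lambda_t,\epsilon\}$.

**Small stepsizes.** Fix any $\lambda_*\le C\epsilon/r$. We may design the policy for the schedule $\max\{\lambda_t,\lambda_*\}$, continued as a constant beyond $T$, and switch to default answers once $\lambda_t<\lambda_*$. This adds at most $(T+1)\lambda_*$ to the cost, and our verifications of (P3) remain valid after the switch. So in B.3 and B.4 we assume $\lambda_t\ge\lambda_*$ for all $t$.

### B.2 Bounded rank and large stepsizes

If $r<r_0$, take $X,Y$ as in B.3 and redefine $t_0=T+1$. The policy $G_t\equiv0$ has $Z=\epsilon(T+1)\le C\epsilon T/r$, so Lemma B.1 applies. From now on $r\ge r_0$.

Suppose $\lambda_{t_0}>c_1D/(\sigma\sqrt r)$, where $c_1$ is a small constant fixed in B.3. Let $Q=\operatorname{Diag}(1,\dots,1)/\sqrt r$ and $\gamma=1/(4\sqrt T)$. With independent uniform signs $\xi_t$, take
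$$
f(W)=\sigma\gamma|\langle W,Q\rangle|,\qquad G_t=\sigma\big(\gamma\operatorname{sign}\langle W_t,Q\rangle+\tfrac12\xi_t\big)Q,\qquad W_0=0 .
$$
The map $\mathcal C$ fixes multiples of $Q$. For either output in (3) we thus have $\langle\hat W,Q\rangle=-\sum_{t<T}b_t\langle G_t,Q\rangle$ with deterministic $b_t\ge0$.

At least half the weight of $\hat W$ is on iterates of index at least $t_0$. So for $t\le t_0/2$,
$$
b_t\ge\tfrac12\lambda_{t_0}(1-\beta^{t_0/2})\ge\tfrac14\lambda_{t_0}.
$$
As $t_0\ge r^2$, this gives $\|b\|_2\ge r\lambda_{t_0}/6$. Khintchine's inequality $\mathbb E|\sum b_t\xi_t|\ge\|b\|_2/\sqrt2$ yields
$$
\mathbb Ef(\hat W)\ge\sigma^2\gamma\Big(\frac1{2\sqrt2}-\gamma\sqrt T\Big)\|b\|_2\ge\frac{c_1}{240}\,\sigma D\sqrt{\frac rT}.
$$
Both instances of this section have the properties in the second bullet of Counterexample 3.2. It remains to find a policy with $\mathbb EZ\le C\epsilon T/r$ when $\lambda_{t_0}\le c_1D/(\sigma\sqrt r)$.

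### B.3 Low momentum: $B\le\kappa^4r$

Take $X=\operatorname{Diag}(1,0,\dots,0)$ and $Y=\operatorname{Diag}(0,1,\dots,1)$, so that $D^2=d:=r-1$ and $\lambda_{t_0}\le c_1$. The subgradients of $f$ have nuclear norm at most $1$, and $\|Y\|_{\rm op}=1$, as the second bullet requires. Set
$$
N=\kappa r,\quad K=\lceil\kappa N\rceil,\quad\rho=1-\tfrac2r,\quad\theta=\kappa/\sqrt B,\quad\lambda_*=5\epsilon/(\kappa^3r).
$$
Since $K/B\ge\kappa^{-2}$, we have $\beta^{K-2}\le\kappa^2$ and $(N/B)\beta^K\le\kappa$. By (4), $\epsilon\le\theta$. The policy will keep $0\le d\mu'_t\le\theta\le\kappa$.

**One step.** On diagonal matrices the polar factor is the entrywise sign. If $p_t\ne0$, then (1) gives
$$
x_t-x_{t+1}=\frac{|p_t|+d|p'_t|}{r}\operatorname{sign}p_t,\qquad e_{t+1}=\frac dr\big(|p_t|-|p_t'|\big)\operatorname{sign}p_t .\tag{5}
$$
Moreover $e'_{t+1}=0$ if $p'_t=0$, and $d|e'_{t+1}|=|e_{t+1}|$ otherwise. The stages below have $p_t\neq0$ almost surely, so $d|e'_t|\in\{0,|e_t|\}$ throughout, and $d|p_t'|\le|e_t|+\kappa\lambda_t$. Consequently,
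$$
e_{t+1}\ge\rho e_t+\tfrac dr\lambda_t(\mu_t-\kappa),\qquad x_t-x_{t+1}\ge\frac{e_{t+1}+d|p_t'|}{r},\tag{6}
$$
whenever $e_t\ge0$ and the first right-hand side is positive. Indeed, these conditions force $p_t>|p'_t|$.

**Two standing bounds.** The policy has $|g_t|\le5$, apart from added *kicks* of size $2N$ that are at least $K$ steps apart. This has two consequences, which hold along with the analysis of the stages by induction on time.

First, $|\mu_t|\le6$ whenever every earlier kick is at least $K$ steps old.

Second, the sum of $\|M_t\|_F\le|\mu_t|+1$ over any $r$ consecutive steps is at most $Cr$. Since $\|E_{t+1}\|_F\le(1-\frac1{2r})\|P_t\|_F$, we get $\|P_t\|_F\le Cr\max\{c_1,\lambda_*\}$. For small $c_1$ and $c_0$ this gives
$$
|e'_{t+1}|\le(|p_t|+|p_t'|)/r\le1/4 .
$$
This proves (P3). As $y_t\le e_t'$, it also shows that every iterate in the well has $|x_t|\le2\epsilon$.

**The policy.** Call $s$ an *entry* if, after possibly replacing $X$ by $-X$,
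$$
x_s\le2\epsilon,\qquad e_s\ge1.1N\lambda_s,\qquad\mu_{s-1}\ge-1 .
$$
Stage 0 produces an entry. Stages 1–4 lead from one entry to the next, unless Stage 2 fails. Answers are default unless stated otherwise.

**Stage 0: launch.** This stage begins at $t_0$ and after each failure. At each step, choose the sign of $X$ so that $e_t\ge0$. With probability $(2N)^{-2}$, add the kick $2N$ to $g_t$. Otherwise add a variable uniform on $[-h,0]$, where $h\le1$ makes the noise centered. Its density ensures $p_t\ne0$. Stop adding noise after the first kick, at time $t_1$.

Since $\mu_{t_1-1}\ge-6$ and $6B\le0.1N$, for $t\ge t_1$ we have $\mu_t\ge-1$ and
$$
\mu_t-\kappa\ge\phi_t:=1.9N(1-\beta)\beta^{t-t_1}-2 .
$$
Let $t_1<t\le t_1+K$. The first $i$ terms of $\sum_{j=t_1}^{t-1}\rho^{t-1-j}\phi_j$ add up to at least
$$
1.9N\rho^K(1-\beta^i)-2i\ge1.5Ni/K,
$$
because $1-\beta^i\ge(i/K)(1-\beta^K)$. Summation by parts, and then induction with (6), give
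$$
e_t\ge\frac dr\sum_{j=t_1}^{t-1}\rho^{t-1-j}\lambda_j\phi_j\ge1.1N\lambda_t\,\frac{t-t_1}K>0 .
$$
In particular $x_t$ decreases. If $x_{t_1+K}\le2\epsilon$, then $t_1+K$ is an entry. Otherwise the default value of $g_t$ has been $1$ since $t_1$, so $\mu_t\ge1$. Then (6) preserves $e_t\ge1.1N\lambda_t$, and the first time with $x_t\le2\epsilon$ is an entry. The expected cost of this stage is at most $\epsilon(4N^2+K)$.

**Stage 1: crossing the well.** Let $s$ be an entry and $\lambda=\lambda_s$. While $g_t\ge-1$ we have $\mu_t\ge-1$, and induction with (6) gives
$$
e_{s+j}\ge\big(1.1N-(1+4\kappa)j\big)\lambda\ge(1.05N-j)\lambda,\qquad0\le j\le N.\tag{7}
$$
So $x$ decreases by at least $\kappa\lambda$ in each of the first $K$ steps, and $x_{s+K}<-2\epsilon$ by the choice of $\lambda_*$. At most $1+4\epsilon/(\kappa\lambda)$ of these steps are in the well. They cost at most $\epsilon+4\epsilon/\kappa$.

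**Stage 2: switching on.** At time $t=s+K$, return $g'_t=\nu$. Then $p'_t\neq0$: either $e'_t=0$ and $\mu_t'>0$, or $d|e'_t|=e_t>\kappa\lambda$. Afterwards $d|e_t'|=e_t$ persists for as long as (7) holds.

At time $t=s+2K$, let $\pi=d\beta\mu'_{t-1}/\theta\in[0,1]$. Choose $g_t'$ so that $d\mu'_t=\theta$ with probability $\pi$, and $\mu'_t=0$ otherwise. Then $\mathbb E_tg_t'=0$ and $\mathbb E_t\|g_t'Y\|_F^2\le B^2\theta^2/d\le1$. The first outcome is a *failure*, and sends us back to Stage 0.

We have $\pi=\beta^Kd\mu'_{s+K}/\theta$. Hence $\pi\le\beta^K$ always, and $\pi\le\beta^K\epsilon/\theta$ unless the previous attempt failed.

**Stage 3: switching off.** Now $\mu_t'=0$ and $d|p_t'|=e_t$. By (5),
$$
e_{t+1}=\rho e_t+\tfrac dr\lambda_t\mu_t\tag{8}
$$
as long as $e_t>0$ and the right-hand side is nonnegative. During this time $x$ keeps decreasing. If the right-hand side equals zero, then $E_{t+1}=0$ and the chatter ends. We arrange this with one centered perturbation.

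Let $\bar e_t,\bar\mu_t$ follow (8) with $g_t\equiv-1$, and let $\tau$ be the first time with $\bar e_\tau\le0$. The estimate (7) applies to $\bar e$, so $\tau>s+N$. Put $t_2=\tau-K>s+3K$. For $t\ge t_2$ we have $|\bar\mu_t+1|\le\kappa$, so (8) gives $\bar e_{\tau-1},|\bar e_\tau|\le2\lambda_{\tau-1}$.

Returning $g_{t_2}=-1+\xi$ changes the solution of (8) to $\bar e_t+\xi h_t$, where
$$
h_t=\frac dr\sum_{j=t_2}^{t-1}\rho^{t-1-j}\lambda_j(1-\beta)\beta^{j-t_2},\qquad h_{\tau-1},h_\tau\ge\tfrac12\lambda_{\tau-1}.
$$
Let $\xi$ be the centered random variable with values
$$
\xi_-=-\bar e_{\tau-1}/h_{\tau-1}\in[-4,0),\qquad\xi_+=-\bar e_\tau/h_\tau\in[0,4].
$$
With $\xi_+$, the solution is positive before $\tau$ and zero at $\tau$. With $\xi_-$, it is zero at $\tau-1$. It is positive earlier, because $\mu_t<0$ would make every value after a nonpositive one negative.

In both cases we reach a time $t_3$ with $E_{t_3}=0$, $\mu'_{t_3-1}=0$ and $|\mu_{t_3-1}+1|\le2\kappa$.

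For $t=s+j$ with $K<j<N-K-1$, we have $d|p'_t|\ge e_t-\kappa\lambda$. So (6) and (7) give $x_t-x_{t+1}\ge2(N-j)\lambda/r$. These terms sum to $(1-O(\kappa))N^2\lambda/r$, and therefore
$$
x_{t_3}\le-2\epsilon-0.9N^2\lambda/r.\tag{9}
$$

**Stage 4: descent.** Replace $X$ by $-X$. Let $s'$ be the next time with $x_{s'}\le2\epsilon$. Until then $p_t'=0$ and $\mu_t\ge1-2\kappa$, and
$$
e_{t+1}=\tfrac dr(e_t+\lambda_t\mu_t),\qquad x_t-x_{t+1}=e_{t+1}/d .
$$
Put $A=1.1N\lambda_{s'}$. If $e_t\le A$ then $e_{t+1}\ge e_t+0.9\lambda_{s'}$, and if $e_t\ge A$ then $e_{t+1}\ge A$.

Suppose $e_{s'}<A$. Then $e_{s'-j}\le A-0.9j\lambda_{s'}$ throughout the descent, whose length is at most
$$
\frac1d\Big(A+\frac{A^2}{1.8\lambda_{s'}}\Big)\le0.7\,\frac{N^2\lambda}{d}.
$$
This contradicts (9). So $s'$ is an entry. Stages 2–4 have no cost.

**Total cost.** There are at most $1+T/K\le CT/r$ entries up to time $T$. The number $F$ of failures satisfies
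$$
\mathbb EF\le C(T/r)\beta^K\epsilon/\theta+\beta^K\,\mathbb EF .
$$
By (4), $r^2\beta^K\epsilon/\theta\le\kappa^{-1}(r/B)^{3/2}e^{-\kappa^2r/B}\le C$. Hence $r^2\,\mathbb EF\le CT/r$. Using $T\ge r^3$,
$$
\mathbb EZ\le\epsilon t_0+C\epsilon T/r+C\epsilon r^2(1+\mathbb EF)\le C\epsilon T/r .
$$
Every stage satisfies (P1) and (P2), so Lemma B.1 applies. ∎

### B.4 High momentum: $B>\kappa^4r$

Let $k=\lceil\kappa^{-8}\rceil$ and $\ell=r/k$, which is large because $r\ge r_0$. Take $X=k^{-1/2}[\,I_k\ \ 0\,]$ and $Y=k^{-1/2}[\,0\ \ I_k\,]$, padded with zeros, so that $D=1$. Every nonzero matrix in their span has exactly $k$ nonzero singular values, all equal. Hence $\mathcal C(P)=P/\ell$ on this span. Set
$$
N=\kappa\sqrt{\ell B},\qquad\alpha=\tfrac1{25},\qquad\lambda_*=64\epsilon/(\alpha^2\ell).
$$
Then $\ell\le\kappa N$, $N\le\kappa^3B$ and $N^2/B=\kappa^2\ell$. With $u_t=-B\mu_t$, $v_t=x_{t+1}-x_t$ and $\eta_t=\lambda_t/B$, the iteration reads
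$$
u_t=\beta u_{t-1}-g_t,\qquad v_t=(1-\tfrac1\ell)v_{t-1}+\tfrac1\ell\eta_tu_t.\tag{10}
$$

The component $g_t'$ is always default. So $\mu'_t,e_t'\ge0$, which gives (P3), and $\lambda_t\mu_t'\le\epsilon^2$. The half-width $w_t=\epsilon(1+y_t)\le\epsilon$ of the well therefore satisfies $0\le w_t-w_{t+1}\le\epsilon^3$. Once $w_t<0$ there is no further cost, so we follow the run only while $w_t\ge0$.

Call $s$ an *entry* if, up to the sign of $X$,
$$
x_s\ge-w_s,\qquad u_{s-1}\ge N+\alpha\ell/4,\qquad v_{s-1}\ge\alpha\eta_sN .
$$

**Launch.** From time $t_0$, return $g_t=\pm2N$ with probability $1/(8N^2)$ each, and $0$ otherwise. After the first nonzero value, say $-2N$, give default answers forever. For $\lceil\ell\rceil$ steps we have $u_t\ge1.5N$, so by (10) they end in an entry. The expected cost is at most $\epsilon(4N^2+\ell+1)\le C\epsilon T/r$.

**Crossing the well.** Let $s$ be an entry and $j_0=\alpha\ell B/(8N)$. In the well $g_t=0$, so $u_t\ge N$ for up to $j_0$ steps. During these steps (10) gives $v_t\ge\alpha\eta_tN$, which is at least $\epsilon/B\ge\epsilon^3$. So the iterate can leave the well only to the right.

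The well has width at most $2\epsilon$. The stepsizes of all but the last of these steps therefore sum to at most $2\epsilon B/(\alpha N)$. Since $\lambda_t\geq\lambda_*$, the crossing ends within $1+j_0/4$ steps. It costs at most $3\epsilon B/(\alpha N)$, and brings us to a time $s_1\ge s$ with
$$
x_{s_1}>w_{s_1},\qquad u_{s_1-1}\ge N,\qquad v_{s_1-1}\ge\alpha\eta N,\qquad\text{where }\eta:=\eta_{s_1}.
$$

**The excursion restores $u$.** Let $s'>s_1$ be the first time with $x_{s'}\le w_{s'}$. Until then $g_t=1$, so $u$ decreases by $1+u_{t-1}/B>0$ per step. Both $u$ and $v$ stay positive for at least $N/2$ steps.

Since $w_t$ is nonincreasing, $x_{s'}<x_{s_1}$ and $v_{s'-1}<0$. Summing the identity $\eta_tu_t=v_t+(\ell-1)(v_t-v_{t-1})$ over $s_1\le t<s'$ gives $\sum\eta_tu_t\le-\alpha(\ell-1)\eta N$. The sequence $u_t$ changes sign once, from positive to negative, and $\eta_t\le\eta$ is nonincreasing. Hence
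$$
\sum_{t=s_1}^{s'-1}u_t\le-\alpha(\ell-1)N.\tag{11}
$$

Let $U=-u_{s'-1}$, and suppose $U<N+\alpha\ell/4$. The positive terms in (11) sum to at least $\frac{N^2}{2(1+N/B)}-N$. The negative terms have total size at most $\frac{U^2}{2(1-2N/B)}+U$. So
$$
\sum u_t\ge\frac{N^2-U^2}2-O\Big(N+\frac{N^3}B\Big)\ge-N\Big(\tfrac38\alpha\ell+O(1+\kappa^2\ell)\Big),
$$
contradicting (11). Thus $U\ge N+\alpha\ell/4$.

**The excursion restores $v$.** By (10), $x$ rises by at least $\alpha\eta N\ell/2$ in the first $\lceil\ell\rceil$ steps after $s_1$. Once $v_t$ is negative, both $u_t$ and $v_t$ remain negative. Let $j$ be the number of steps with $v_t<0$.

- If $j\le\ell/8$, one of these steps has $|v_t|\ge4\alpha\eta N$. Each later step retains at least a fraction $1-1/\ell$ of the speed, so $|v_{s'-1}|\ge\alpha\eta N$.
- If $j>\ell/8$, the last $i=\lfloor\ell/10\rfloor$ steps start from a negative velocity and have $u_t\le-N/2$. So $|v_{s'-1}|\ge\big(1-(1-\frac1\ell)^i\big)\eta_{s'}N/2\ge\alpha\eta_{s'}N$.

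Hence $s'$ is an entry, with the opposite sign of $X$.

**Total cost.** There are at most $1+2T/N$ entries up to time $T$. Since $B/N^2=1/(\kappa^2\ell)$,
$$
\mathbb EZ\le C\epsilon\frac Tr+\Big(1+\frac{2T}N\Big)\frac{3\epsilon B}{\alpha N}\le C\epsilon\frac Tr .
$$
Lemma B.1 completes the proof of Counterexample 3.2. ∎

### B.5 Proof of Counterexample 3.4

We prescribe the trajectory and then fit a function to it. Number the iterations $t=2,\dots,T+2$, starting from $W_2=0$.

**The trajectory.** Let $J=\lfloor\log_2(r/6)\rfloor\ge1$. Choose $\vartheta$ so that the slopes $s_j=1+\vartheta(J-j)$ satisfy $\sum_{j=0}^Js_j2^j=r$. Since $6\cdot2^J\le r<12\cdot2^J$, we have $2\le\vartheta\le24$. On the coordinates $(j,k)$ with $0\le j\le J$ and $1\le k\le(T+1)/2^j$, define
$$
p_t(j,k)=s_j\big(2^j-|t-(k+1)2^j|\big)_+ .
$$
The support $I_t$ of $p_t$ contains $(j,k)$ exactly when $k2^j<t<(k+2)2^j$. The coordinates of level $j$ sum to at most $s_j2^j$, with equality for $t\ge2^{j+1}$. Hence $a_t:=\|p_t\|_1/r\le1$, with equality for $t\ge2^{J+1}$.

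We identify the coordinates with matrix entries. For each level $j$ and each parity of $k$, reserve a block of size $\lceil2^{-j/2}m/16\rceil\times\lceil2^{-j/2}n/16\rceil$. It has enough entries because $T+1\le mn/256$. The blocks need at most $0.43m+2(J+1)\le m$ rows, and likewise at most $n$ columns, so we can place them on disjoint rows and columns.

Each block meets $I_t$ in at most one entry. Therefore $\operatorname{polar}(p_t)=\mathbf 1_{I_t}$ and $\mathcal C(p_t)=a_t\mathbf 1_{I_t}$. Set
$$
G_t=p_t-p_{t-1}+a_{t-1}\mathbf 1_{I_{t-1}} .
$$
As $p_1=0$, these answers produce $P_t=\lambda p_t$ and $W_{t+1}=W_t-\lambda a_t\mathbf 1_{I_t}$.

Fix $t$ and let $k_j=\lfloor(t-1)/2^j\rfloor$. At level $j$, the matrix $G_t$ has at most two nonzero entries:

- the *rising* coordinate $(j,k_j)$, present if $k_j\ge1$, with value in $[s_j,s_j+1]$;
- the *falling* coordinate $(j,k_j-1)$, present if $k_j\ge2$, with value $-(s_j-a_{t-1})\le0$.

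In particular $\|G_t\|_F=O(J^{3/2})$.

**Consistency with convexity.** We claim that
$$
\langle G_t,\mathbf 1_{I_\tau}\rangle\ge0\quad(\tau\ge t),\qquad\langle G_t,\mathbf 1_{I_\tau}\rangle\le0\quad(\tau<t).\tag{12}
$$
Let $\tau\ge t$. If $I_\tau$ contains the falling coordinate of a level, it also contains the rising one, whose value is at least as large in size. This gives the first inequality.

Let $\tau<t$, and suppose $I_\tau$ contains the rising coordinate of level $j$. Then $k_j2^j<\tau\le t-1$, so $j\ge1$. Since $k_{j-1}\in\{2k_j,2k_j+1\}$, the falling coordinate of level $j-1$ is present and lies in $I_\tau$. Its value is at most $-(s_{j-1}-1)\le-(s_j+1)$. Pairing the coordinates in this way gives the second inequality.

Summing (12) along the trajectory yields
$$
\langle G_t,W_s-W_t\rangle\le0\qquad\text{for all }s,t.\tag{13}
$$

**A common descent direction.** Define $z(j,1)=(j+1)/s_j$ for $j\le J$, and $z(J,k)=1$ for $k\ge2$. All other entries of $z$ are zero. Then $\|z\|_F^2=O(J^2+T/r)$. We check that $\langle G_t,z\rangle\ge1$ for every $t$.

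If $2^h\le t-1<2^{h+1}$ with $h\le J$, the rising coordinate $(h,1)$ contributes at least $h+1$. The only possible negative term comes from $(h-1,1)$ and is at least $-h$.

If $t-1\ge2^{J+1}$, the rising coordinate of level $J$ contributes at least $1$. The falling one has value zero, since $s_J=a_{t-1}=1$. The lower levels contribute nothing.

**The function.** Let $N_\circ$ be a matrix unit outside all the blocks, and set
$$
f(W)=\max\Big\{-1,\ \ \langle W,N_\circ\rangle-\tfrac12,\ \ \max_t\langle G_t,W-W_t\rangle\Big\}.
$$
By (13), $f(W_t)=0$ and $G_t\in\partial f(W_t)$. On the span of the iterates, $f\ge-1/2$. Using (13) with $W_s=0$, the point $W^\star=-z-\frac12N_\circ$ has $f(W^\star)=-1$.

The error is therefore at least $1/2$, with $\sigma=O(J^{3/2})$ and $D=O(\sqrt{J^2+T/r})$. Neither bound depends on $\lambda$, so rescaling proves the claim. ∎

## C Proofs in Section 4

**Proof of Proposition 4.1.** If $P=U\Sigma V^\top$, then $P-\mathcal C_{\rm op}(P)=U(\Sigma-\frac12\|P\|_{\rm op}I)V^\top$. Every diagonal entry of $\Sigma$ lies in $(0,\|P\|_{\rm op}]$. ∎

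**Proof of Theorem 4.2.** We have $\mathbb E\|M_t\|_F\le\sigma$. Proposition 4.1 gives $\|E_{t+1}\|_{\rm op}\le\frac12(\|E_t\|_{\rm op}+\lambda\|M_t\|_F)$, so $\mathbb E\|E_t\|_{\rm op}\le\lambda\sigma$.

Let $S_t=\mathbb E_tG_t$ and $V_t=W_t-E_t-\lambda(B-1)M_{t-1}$. By (1), $V_0=W_0$ and $V_{t+1}=V_t-\lambda G_t$. Hence
$$
\mathbb E\|V_{t+1}-W^\star\|_F^2\le\mathbb E\|V_t-W^\star\|_F^2-2\lambda\,\mathbb E\langle S_t,V_t-W^\star\rangle+\lambda^2\sigma^2 .
$$
Convexity, together with the duality of the nuclear and operator norms, gives
$$
\mathbb E\langle S_t,V_t-W^\star\rangle\ge\mathbb Ef(W_t)-f^\star-\lambda\sigma L-\lambda(B-1)\sigma^2 .
$$
Summing over $t$ and applying Jensen's inequality,
$$
\mathbb Ef(\bar W_T)-f^\star\le\frac{D^2}{2\lambda(T+1)}+\lambda\sigma(L+B\sigma).
$$
Substituting the stated stepsize completes the proof. ∎
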